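# Classification Neural Networks: The Size Forced by the Topology of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a ReLU classifier must be for topological reasons alone. We allow any homeomorphism of $\mathbb R^n$, $n\ge3$, to be applied to the data before the network sees it. For two polyhedral classes of dimensions $p$ and $q$ with margin $\gamma$, the worst-case number of parameters is then $\Theta(1)$, $\Theta(\log(1/\gamma))$ or $\Theta(\gamma^{-n/2})$, and we find which rate holds for every $p$ and $q$. The last rate is the one needed with no homeomorphism at all. When $p+q=n-1$ and $p,q\geq 1$, we find the optimal size for each individual data set, up to a constant factor, in terms of a single topological invariant. For a knot and a parallel copy of it, this invariant is within one of the tunnel number.

## 1. Introduction

Topology has become a common language for describing what a classifier has to do. Hajij and Istvan [9] showed that disjoint compact classes in $\mathbb R^n$ can always be separated by a neural network, however they are knotted or linked. They also showed that a first layer with fewer than $n$ neurons fails on a ball inside a shell, and concluded that the topology of the data constrains the architecture. Their obstruction asks for only $n$ neurons, however complicated the data may be. How much more can topology demand?

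To answer this, one has to tell topology apart from geometry. Two interleaved spiral arcs may need a large network, although a homeomorphism makes them linearly separable. We therefore allow a homeomorphism of the ambient space free of charge, and count only the parameters of the network that follows it. The result is a topological invariant of the labeled data. A lower bound for it applies to every classifier with an invertible front end on $\mathbb R^n$, such as a neural ODE or a normalizing flow, whatever the size of that front end.

In this article we find the worst case of this invariant for classes of dimensions $p\le q\le n-1$ that lie in the unit cube at distance at least $\gamma$ from each other (Theorem 7.1).

| Dimensions of the classes | Parameters needed |
|---|---|
| $p+q\le n-2$ | $\Theta(1)$ |
| $p+q=n-1$, or $(p,q)=(1,n-1)$ with $n\ge4$ | $\Theta(\log(1/\gamma))$ |
| all other cases | $\Theta(\gamma^{-n/2})$ |

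In the last row the free homeomorphism saves at most a constant factor in the worst case. In $\mathbb R^3$ this already happens when one class is a circle and the other is a torus. For $p+q=n-1$ with $p,q\ge1$ we prove more: one fixed family of networks, whose weights do not depend on the data, is optimal up to a constant factor for every data set (Theorem 5.5).

## 2. Previous Work

The role of linking in classification was pointed out by Olah [17]. Much of the later work concerns width. Johnson [12] showed that width $n$ is not universal. Ren and Lim [19] showed that width-$n$ networks with monotone activations cannot separate classes with nonzero linking number. Yang, Zhou and Zhou [25] study when diffeomorphisms make data linearly separable. Width obstructions stop at $n+1$, where ReLU networks become universal [10].

Topological lower bounds on size have come from Betti numbers, as in Bianchini and Scarselli [2], Guss and Salakhutdinov [8], and Ergen and Grillo [4]; see also Beshkov [1]. The closest work to ours is [4], which shows that the largest Betti numbers of a decision region are exponential in the size of a deep network. Betti numbers therefore give logarithmic lower bounds and no more. Our polynomial bounds use torsion and the torus decomposition of $3$-manifolds instead. The difficulty is that the network may choose any decision region that contains one class and misses the other.

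For data in a fixed position, the rate $\gamma^{-n/2}$ comes from Yarotsky's theorem [26] and the VC bound of Goldberg and Jerrum [5]. That lower bound shatters a finite set. It says nothing here, because a homeomorphism makes any finite data linearly separable.

We borrow several techniques. Folding networks are due to Montúfar, Pascanu, Cho and Bengio [14], and stretching between dual skeleta to Stallings [22]. Counting by sign patterns follows [5, 6, 24]. Small complexes with prescribed torsion are built from binary expansions in Newman [16].

## 3. Background

Fix $n\ge3$. A *network* is a function $F=T\circ f_L\circ\dots\circ f_1:\mathbb R^n\to\mathbb R$, where $T$ is affine and $f_i(x)=\mathrm{ReLU}(W_ix+b_i)$ takes values in $\mathbb R^{n_i}$. It has *depth* $L\ge0$ and $U=\sum n_i$ *neurons*. Its *size* is the number of nonzero weights plus the number $U+1$ of biases. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

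Homeomorphisms are piecewise linear (PL) unless we say otherwise. We use the following facts from [20].

**(P1)** If two compact polyhedra in $\mathbb R^n$ have dimensions adding up to less than $n$, the first can be moved off the second by an arbitrarily small homeomorphism supported near it.

**(P2)** Any two regular neighborhoods of a compact polyhedron $P$ differ by a homeomorphism of $\mathbb R^n$. If $Y$ collapses to $P$, a regular neighborhood of $Y$ is one of $P$. If $N$ is a regular neighborhood of $P$, a compact subset of $\operatorname{int}N$ can be moved arbitrarily close to $P$ by a homeomorphism supported in $N$.

**(P3)** A PL embedding into $\mathbb R^n$ of an $n$-dimensional box extends to a homeomorphism of $\mathbb R^n$.

Put $z(t)=2\operatorname{dist}(t,\mathbb Z)$. The map $\zeta_m(t)=z(mt/2)$ of $[0,1]$ to itself is a linear combination of $m$ neurons, and $\zeta_m\circ\zeta_{m'}=\zeta_{mm'}$. Hence:

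**(Z)** On $[0,m^L/2]$, the function $z$ is computed by $L$ layers of $m$ neurons each.

## 4. Data Up to Homeomorphism

This section defines the two invariants that we compare, and prepares the tools for comparing them.

### 4.1. The Cost of Labeled Data

By *data* we mean a pair $(A,B)$ of disjoint nonempty compact polyhedra in $\mathbb R^n$. This is topologically labeled data in the sense of [9], with two labels and a PL map into the ambient space. The data has *type* $(p,q)$ if $\dim A\le p$ and $\dim B\le q$. It has *margin* $\gamma$ if $A,B\subset[0,1]^n$ and $\operatorname{dist}(A,B)\ge\gamma$. We always assume $\gamma\le1/2$.

A function $F$ *separates* $(A,B)$ if $F>0$ on $A$ and $F<0$ on $B$. This is the decision rule of a softmax classifier with two labels.

**Definition 4.1.** A *copy* of $(A,B)$ is a pair $(\varphi A,\varphi B)$, where $\varphi$ is a homeomorphism of $\mathbb R^n$. The *cost* of $(A,B)$ is the least size of a network that separates some copy. We write $\nu_L(A,B)$ for the least number of neurons in a network of depth at most $L$ that separates some copy.

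### 4.2. The Genus of Labeled Data

In this subsection $p,q\ge1$ and $p+q=n-1$.

To *add a trivial sphere* to a polyhedron $P$ is to form $P\cup\alpha\cup\partial\Delta$. Here $\Delta$ is a $(p+1)$-simplex disjoint from $P$, and $\alpha$ is an arc from $P$ to $\partial\Delta$ whose interior misses $P\cup\Delta$. Let $V_0$ be an $n$-ball, and let $V_{g+1}$ be a regular neighborhood of the result of adding a trivial sphere to $V_g$.

Thus $V_g$ is the standard unknotted boundary connected sum of $g$ copies of $S^p\times D^{q+1}$. It is well defined up to a homeomorphism of $\mathbb R^n$, because a trivial sphere can be shrunk along its arc and slid over the connected manifold $\partial V_g$. We say that a polyhedron is *standard of genus $g$* if its regular neighborhood is $V_g$ up to such a homeomorphism. Its $p$-th Betti number is then $g$.

**Definition 4.2.** Data of type $(p,q)$ *fits* $V_g$ if some copy has its first class in $\operatorname{int}V_g$ and its second class disjoint from $V_g$. The least such $g$ is the *genus* $g(A,B)$.

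Data that fits $V_g$ also fits $V_{g+1}$, since the new sphere can be added away from $B$.

**Lemma 4.3.** *Let $P$ be standard of genus $g$. Let $\sigma$ be a convex $(p+1)$-polytope such that $D=\sigma\cap P$ is a $p$-ball in $\partial\sigma$. Then $P\cup\partial\sigma$ is standard of genus $g+1$.*

*Proof.* Choose a $(p+1)$-simplex $\Delta$ in the relative interior of $\sigma$. Identify $\sigma\setminus\operatorname{int}\Delta$ with $\partial\sigma\times[0,1]$, with $\partial\sigma$ at level $0$. The polyhedron $Y=P\cup(\partial\sigma\times[0,1])$ collapses to $P\cup\partial\sigma$.

We collapse $Y$ in a second way. The closure $D'$ of $\partial\sigma\setminus D$ is a $p$-ball. First collapse $D'\times[0,1]$ from its free face $D'\times0$. Then collapse $D\times[0,1]$ to $(D\times\{0,1\})\cup(\mathrm{pt}\times[0,1])$. What remains is $P$ with a trivial sphere added. The claim follows from (P2). ∎

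Let $u$ be a continuous function that is affine on each cell of a polytopal complex. To *cut* the complex along $u$ is to divide each open cell according to the sign of $u$. A *cut cube* is a complex obtained from the faces of an $n$-cube by finitely many cuts.

**Lemma 4.4.** *The $p$-skeleton of a cut cube is standard.*

*Proof.* We begin with the cube itself. Write its faces as words in $\{0,1,*\}$, and call the first letter other than $0$ the *leading letter*. Pair each face $0^j1w$ with $0^j{*}w$. Only the origin is unpaired.

Let $P_0$ consist of the faces of dimension less than $p$ and the $p$-faces with leading letter $*$. Remove its pairs in order of decreasing dimension, and within each dimension in order of increasing $j$. Each removal is an elementary collapse, so $P_0$ is standard of genus $0$. Now add the remaining $p$-faces $0^j1w$ in order of decreasing $j$. At each step all the other facets of $0^j{*}w$ are already present, so Lemma 4.3 applies.

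As a set, the $p$-skeleton changes under a cut only by gaining one slice of each $(p+1)$-cell on which $u$ changes sign. Add these slices one at a time, and apply Lemma 4.3 to one half of the sliced cell. ∎

### 4.3. Moving a Class to a Skeleton

The next lemma holds for every $0\le p\le n-1$.

**Lemma 4.5.** *Let $P$ be the $p$-skeleton of a finite polytopal complex in $\mathbb R^n$, and let $N$ be a neighborhood of $P$. Let $O$ be a union of open cells that is open in $\mathbb R^n$. Then any compact polyhedron $A\subset O$ of dimension at most $p$ can be moved into $\operatorname{int}N$ by a homeomorphism supported in $O$.*

*Proof.* In the barycentric subdivision, let $P^*$ be spanned by the barycenters of the cells of dimension greater than $p$. It has dimension at most $n-p-1$, so by (P1) we may assume $A\cap P^*=\emptyset$. Let $\lambda$ be the simplicial map to $[0,1]$ that is $0$ on $P$ and $1$ on $P^*$. Choose $0<\delta<1/4$ such that $\lambda^{-1}[0,2\delta]\subset\operatorname{int}N$ and $\lambda\le1-2\delta$ on $A$.

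The set $\lambda^{-1}[\delta,1-\delta]$ is a PL product $Z\times[0,1]$, with $Z\times 0=\lambda^{-1}(\delta)$, in which each interval lies in one open simplex. So $O$ meets it in a set $Z_O\times[0,1]$ with $Z_O$ open in $Z$, and $A$ meets it in a compact subset of $Z_O\times[0,1)$. Push this compact set down the intervals into $\{\lambda<2\delta\}$, by a homeomorphism with compact support in $Z_O\times(0,1)$. The latter set is open in $\mathbb R^n$, so we may extend by the identity. ∎

For data of margin $\gamma$ we apply this lemma to the *$\gamma$-grid*: a cubical grid on $[-1,2]^n$ with at most $C\gamma^{-n}$ cells, all of diameter less than $\gamma/2$. Let $O_A$ be the union of the open cells whose closures meet $A$. It is open, it contains $A$, and its closure misses $B$.

## 5. The Classification Problem Up to Homeomorphism

We now treat the dimensions in which a homeomorphism does almost all of the work. The first case is a familiar general position argument.

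**Proposition 5.1.** *If $p+q\le n-2$, all data of type $(p,q)$ has a copy separated by $F(x)=x_n$.*

*Proof.* The directions of the lines joining $A$ to $B$ form a set of dimension at most $p+q<n-1$. After a rotation, the projection $\pi$ that forgets $x_n$ therefore keeps the classes disjoint. Choose a PL function $u$ that is large and positive on $\pi A$, and large and negative on $\pi B$. Apply $x\mapsto x+u(\pi x)e_n$. ∎

In the next case one class cannot be knotted, and the other is arbitrary.

**Proposition 5.2.** *Suppose that $p=0$, or that $p=1$ and $n\ge4$. Data of margin $\gamma$ with $\dim A\le p$ has cost at most $C\log(1/\gamma)$.*

*Proof.* Let $k$ be the number of cells of the $\gamma$-grid. Take the $p$-skeleton of the union of the closed cells that meet $A$. By adding points and small loops away from $B$, enlarge it to a polyhedron $\Gamma$ with exactly $k+1$ components. Each component is to be a point if $p=0$, and a graph with first Betti number $k$ if $p=1$. Lemma 4.5, applied with $O_A$, moves $A$ into the interior of a regular neighborhood $N$ of $\Gamma$ that misses $B$.

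If $p=0$, let $J=[0,k]\times\{0\}^{n-1}$ and $G(x)=\sum_i z(x_i)$. If $p=1$, let $J=\prod J_i=[0,k]\times[0,1]\times[0,k]\times\{0\}^{n-3}$ and
$$G(x)=\min\{z(x_1),z(x_2)\}+\sum_{i\ge3}z(x_i)+\sum_i\operatorname{dist}(x_i,J_i).$$
Let $J^+$ be the box obtained by enlarging $J$ by $1/2$ on every side. On $J^+$ the function $G$ is nonnegative, and by (Z) with $m=2$ it is computed by a network of size $O(\log k)$. Its zero set $\Gamma_0$ in $J^+$ consists of $k+1$ points if $p=0$, and of $k+1$ ladders with $k$ squares each if $p=1$.

A homeomorphism of $\mathbb R^n$ takes $N$ to a thin regular neighborhood of $\Gamma_0$. This is clear for points. For graphs, shrink a spanning tree of each component to a point, and use that any two embeddings of a graph in $\mathbb R^n$, $n\ge4$, are ambient isotopic.

Next pull $B$ into $J^+$, keeping this neighborhood fixed. Choose $0<\varepsilon<\min_BG$, and use (P2) to move $A$ into $\{G<\varepsilon\}$. The function $\varepsilon-G$ separates the resulting copy. ∎

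### 5.1. Genus and Separability in the Linking Dimension

In this subsection again $p,q\ge1$ and $p+q=n-1$.

**Proposition 5.3.** *Let $(A,B)$ have type $(p,q)$.*

1. *If a network with widths $n_1,\dots,n_L$ separates a copy, then $g(A,B)\le3^{n+1}\prod_i(2n_i+1)^n$.*
2. *If $(A,B)$ has margin $\gamma$, then $g(A,B)\le C\gamma^{-n}$.*

*Proof.* Suppose that a cut cube has $R$ cells, and that some open set $O$ is a union of its open cells, with $A\subset O$ and $B\cap\overline O=\emptyset$. We claim that $g(A,B)\le R$.

By Lemma 4.4 the $p$-skeleton $P$ is standard. Its genus is a Betti number of $P$, so it is at most $R$. Since $p+q<n$, (P1) moves $B$ off $P$ while fixing $\overline O$. Choose a regular neighborhood $N$ of $P$ that misses $B$. Lemma 4.5 moves $A$ into $\operatorname{int}N$ without moving $B$. This proves the claim.

For (2), use the $\gamma$-grid and $O_A$.

For (1), let $Q$ be a cube containing the copy in its interior. Cut it along the preactivations of the neurons, layer by layer, and finally along $F$. The cube starts with $3^n$ cells. Layer $i$ divides each open cell by $n_i$ hyperplanes, and so into at most $\sum_{j\le n}2^j\binom{n_i}j\le(2n_i+1)^n$ open cells. The last cut multiplies the count by at most $3$. Take $O=\{F>0\}\cap\operatorname{int}Q$. ∎

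The converse uses a single periodic function,
$$\Phi(x)=p+\tfrac12-\sum_{i=1}^nz(x_i).$$

**Proposition 5.4.** *Let $M\ge1$ be an integer. If $(A,B)$ has type $(p,q)$ and genus at most $M^n$, then $\Phi$ separates a copy contained in $[0,2M+1]^n$.*

*Proof.* Let $P$ be the $p$-skeleton of the unit grid on $[1,2M]^n$. It is standard by Lemma 4.4. Its genus is at least $M^n$, since it is $p$-dimensional and contains the boundaries of $M^n$ disjoint $(p+1)$-cubes. We may therefore assume that $A\subset\operatorname{int}N$ and $B\cap N=\emptyset$, where $N$ is a thin regular neighborhood of $P$.

Keeping $N$ fixed, pull $B$ into $(0,2M+1)^n$. Then use (P1) to move it off the $p$-skeleton of the whole unit grid. By compactness there is $0<\delta<1/2$ such that every point of $B$ has at least $p+1$ coordinates at distance at least $\delta$ from $\mathbb Z$.

Choose an increasing homeomorphism $\rho$ of $\mathbb R$ that fixes each integer $j$ and sends $[j+\delta,j+1-\delta]$ into $\{z>(p+\frac12)/(p+1)\}$. Apply $\rho$ to every coordinate. Now $\Phi<0$ on $B$. The skeleton $P$ is preserved, and $\Phi\ge1/2$ on it. By (P2), a homeomorphism supported in the image of $N$ moves $A$ into $\{\Phi>0\}$. ∎

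Together, the two propositions determine the optimal network size for each data set.

**Theorem 5.5.** *Let $p,q\ge1$ and $p+q=n-1$. For all data $(A,B)$ of type $(p,q)$ and genus $g$, and every $L\ge1$,*
$$\nu_L(A,B)+1=\Theta\big((g+1)^{1/(nL)}\big),\qquad \operatorname{cost}(A,B)=\Theta\big(\log(g+2)\big).$$
*The constants depend only on $n$ and $L$ in the first formula, and only on $n$ in the second. Both upper bounds are attained by networks that compute $\Phi$ on a cube.*

*Proof.* The genus is finite by Proposition 5.3(2). If a network with $U$ neurons and depth at most $L$ separates a copy, Proposition 5.3(1) gives both $g\le3^{n+1}(2U+1)^{nL}$ and $g\le3^{n+1+nU}$. These are the lower bounds.

Put $M=\lceil(g+1)^{1/n}\rceil$. By (Z), $L$ layers of width $nm$ compute $\Phi$ on $[0,2M+1]^n$ as soon as $m^L\ge4M+2$. Apply Proposition 5.4. Take $m=\lceil(4M+2)^{1/L}\rceil$ for the first formula, and $m=2$, $L=\lceil\log_2(4M+2)\rceil$ for the second. ∎

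## 6. Neural Networks on Rigid Data

When $p+q\ge n$, the second class can no longer be moved off the skeleton, and the proof of Proposition 5.3 fails. We construct data that leaves a recognizable trace in every decision region that separates it. We then compare the number of traces with the number of networks.

**Lemma 6.1.** *Let $Q=[-1,1]^n$ and $s\ge2$. There is a family $\mathcal F_s$ of at most $e^{Cs^2}$ networks with the following properties.*

1. *All data of cost at most $s$ has a copy in $\operatorname{int}Q$ that is separated by a member of $\mathcal F_s$.*
2. *For each $F\in\mathcal F_s$ there is a triangulation of $Q$ with at most $e^{Cs}$ simplices, such that $F$ is affine and of constant sign on each open simplex.*

*Proof.* Dilating the input does not change the size, so it is enough to consider copies in $\operatorname{int}Q$. Fix the widths and the positions of the nonzero weights. There are at most $e^{Cs\log s}$ choices. Let $\theta$ be the vector of the remaining parameters, of which there are at most $s$.

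Consider a neuron or the output, and declare each neuron in the earlier layers to be on or off. The preactivation becomes an affine function of $x$, whose coefficients are polynomials in $\theta$ of degree at most $s$. List all functions obtained in this way, together with the functions $1\pm x_i$. The list has length $H\le s2^s+2n$, and its coefficient matrix has rank $n+1$.

This matrix has at most $H^{n+1}$ maximal minors, each of degree at most $(n+1)s$. By [24, 18], $r$ polynomials of degree at most $d$ in $s$ variables have at most $(8edr)^s$ sign patterns, zeros included. So the minors have at most $e^{Cs^2}$ sign patterns. Put one network for each pattern into $\mathcal F_s$.

The signs of the maximal minors determine the oriented matroid of the list, and hence the sign vectors that the list takes on $Q$ [3, §3.5]. These sign vectors index the cells into which the list divides $Q$, and they determine the face relation. They also determine the sign of $F$ on each cell, because the true state of each neuron can be read off layer by layer. Two networks with the same pattern thus give isomorphic signed complexes. Passing to barycentric subdivisions, we get a homeomorphism of $Q$ that carries the sign of one network to the sign of the other. It extends to $\mathbb R^n$ by (P3), which proves (1).

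There are at most $(2H+1)^n$ cells, so the barycentric subdivision proves (2). ∎

For $F\in\mathcal F_s$, let $P_F$ be the subcomplex spanned by the vertices at which $F>0$. The region $X_F=Q\cap\{F>0\}$ is the open star of $P_F$ and deformation retracts onto it.

We say that data *lies in a tube of length $k$* if it is contained in $[0,Ck]\times[0,C]^{n-1}$ and its classes are at distance at least $c$.

### 6.1. Torsion

**Proposition 6.2.** *Let $2\le p\le q$ and $p+q=n$. For all large $k$, some data of type $(p,q)$ lies in a tube of length $k$ and has cost at least $c\sqrt k$.*

*Proof.* We construct data $(A_\ell,B_\ell)$ for each prime $\ell<2^k$.

*Step 1: an abstract complex.* Let $S$ be a wedge of two $(p-1)$-spheres, with homology classes $x$ and $u$. For $b\in\{0,1\}$ choose a map $S\to S$ that induces
$$x\mapsto2x,\qquad u\mapsto u+bx.$$
Fix $p$-dimensional simplicial models of the two mapping cylinders, with the same triangulation of $S$ at all four ends.

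Glue $k$ cylinders end to end, following the $k$ binary digits of $\ell$ from the most significant one. The result deformation retracts onto its last copy of $S$, where the first class $u$ becomes $u+\ell x$. Cone off the sphere $u$ in the first copy and in the last copy. We obtain a $p$-complex $K_\ell$ with
$$H_{p-1}(K_\ell)=\mathbb Z^2/\langle u+\ell x,\,u\rangle=\mathbb Z/\ell.$$
Number its $O(k)$ vertices block by block. The numbers of the vertices of any simplex then differ by at most a constant $d$.

*Step 2: the first class.* Put $r=2d+2$. Choose rational points $v_j\in\mathbb R\times(0,1)^{n-1}$, $j\in\mathbb Z$, such that $v_{j+r}=v_j+e_1$ and the first coordinate of $v_j$ is within $1/(3r)$ of $j/r$. A generic choice puts every $r$ consecutive points in general position. Map $K_\ell$ to $\mathbb R^n$, linearly on simplices, by $j\mapsto v_j$. Let $A_\ell$ be the image.

If the images of two simplices meet, all their vertices are among $r$ consecutive points. If they have at most $n+1$ vertices in total, the map is injective on their union. Otherwise, since $2p\le n$, they are disjoint and have exactly $n+2$ vertices. These satisfy only one affine dependence up to scale, so the images meet in one point.

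Hence $A_\ell$ is obtained from $K_\ell$ by finitely many identifications of points. Up to homotopy this attaches arcs, so $H_{p-1}(A_\ell)$ contains $\mathbb Z/\ell$.

*Step 3: the second class.* Up to integer translations, only finitely many simplices occur in Step 2, over all $k$ and $\ell$. Each is an intersection of finitely many rational half-spaces. Take all integer translates of the bounding hyperplanes and of the coordinate hyperplanes. This arrangement is locally finite. Its barycentric subdivision is a periodic triangulation $\mathcal T$ of $\mathbb R^n$ in which every $A_\ell$ is a subcomplex.

Let $B_\ell$ be the union of the dual cells of those $p$-simplices of $\mathcal T$ that meet $A_\ell$ but are not contained in it. It has dimension $n-p=q$ and lies within bounded distance of $A_\ell$. The two classes are disjoint subcomplexes of the barycentric subdivision of $\mathcal T$, so by periodicity their distance is at least $c$. After a translation they lie in a tube of length $k$.

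The space $\mathbb R^n\setminus B_\ell$ deformation retracts onto the subcomplex $\Lambda$ of $\mathcal T$ formed by the simplices that miss $B_\ell$. Each $p$-simplex of $\Lambda$ is either contained in $A_\ell$ or disjoint from it. So a $(p-1)$-cycle of $A_\ell$ that bounds in $\Lambda$ already bounds in $A_\ell$. That is,
$$H_{p-1}(A_\ell)\longrightarrow H_{p-1}(\mathbb R^n\setminus B_\ell)\quad\text{is injective.}\tag{6.1}$$

*Step 4: counting.* Property (6.1) passes to every copy. If $F\in\mathcal F_s$ separates a copy in $Q$, the map (6.1) factors through $H_{p-1}(X_F)=H_{p-1}(P_F)$. This group therefore has an element of order $\ell$.

Let $t\le e^{Cs}$ be the number of simplices of $P_F$. The order of the torsion subgroup divides a nonzero minor of a boundary matrix, so it is at most $(n+1)^t$ by Hadamard's inequality. It has at most $Ct$ prime divisors.

If every $(A_\ell,B_\ell)$ has cost at most $s$, it follows that there are at most $e^{Cs^2}$ primes below $2^k$. There are at least $c2^k/k$ such primes. Hence $s\ge c\sqrt k$. ∎

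### 6.2. Knots

Polyhedra in $\mathbb R^3$ have no torsion, so this case needs a different trace. We use two facts about a compact, orientable, irreducible $3$-manifold $Y$ [11, §1.2].

**(T1)** A family of disjoint, pairwise nonparallel, incompressible tori in $Y$ has size at most a constant times the number of tetrahedra in a triangulation of $Y$. This is Kneser–Haken finiteness.

**(T2)** Some family of disjoint incompressible tori cuts $Y$ into pieces that are atoroidal or Seifert fibered. A family that is minimal under inclusion is unique up to isotopy. We call its pieces the *JSJ pieces* of $Y$.

**Proposition 6.3.** *Let $n=3$. For all large $k$, some data consisting of an embedded circle and an embedded torus lies in a tube of length $k$ and has cost at least $c\sqrt k$.*

*Proof.* *Step 1: the data.* For $(a_1,\dots,a_{2k})\in\{2,4\}^{2k}$, let $\alpha/\beta$ be the continued fraction $[a_1,\dots,a_{2k}]$. These $4^k$ fractions are distinct, $\alpha$ is odd, and $2\le\beta<\alpha/2$. The corresponding two-bridge knots are not torus knots, so they are hyperbolic [13].

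Two fractions give the same knot up to reflection only if $\alpha'=\alpha$ and $\beta'\equiv\pm\beta^{\pm1}\pmod\alpha$ [21]. A knot is determined up to reflection by its exterior [7]. So we obtain at least $4^{k-1}$ pairwise nonhomeomorphic exteriors.

Each of these knots is a four-strand plat with $O(k)$ crossings. It can therefore be drawn as a curve $A$ on the unit lattice in a tube of length $k$. Let $B$ be the boundary of its $1/4$-neighborhood in the maximum norm. In $S^3$ the torus $B$ bounds a solid torus with core $A$ on one side, and the exterior $E$ on the other.

*Step 2: manifolds attached to a network.* Let $F\in\mathcal F_s$, and let $\varepsilon>0$ be smaller than every positive value of $F$ at a vertex. Consider a component $X$ of $Q\cap\{F\ge\varepsilon\}$ that misses $\partial Q$. It is a regular neighborhood of a component of $P_F$. Let $Y$ be the closure of a component of $S^3\setminus X$.

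As $X$ and $Y$ vary we get a list of at most $e^{Cs}$ compact $3$-manifolds, whose homeomorphism types do not depend on $\varepsilon$. Each has a triangulation with at most $e^{Cs}$ tetrahedra: cut along $F-\varepsilon$, subdivide, and cone $\partial Q$ from infinity. Each is irreducible, because a sphere in $Y$ bounds two balls in $S^3$, and the connected set $X$ lies in only one of them. By (T1), the whole list has at most $e^{Cs}$ JSJ pieces.

*Step 3: the trace.* Suppose that $F$ separates a copy of $(A,B)$ in $\operatorname{int}Q$, which we denote by the same letters. We show that $E$ is homeomorphic to one of these pieces.

Take $\varepsilon<\min_AF$, and let $X$ be the component containing $A$. It misses $B$, so it lies inside the solid torus and misses $\partial Q$. One of the manifolds $Y$ then satisfies
$$E\subset\operatorname{int}Y\subset Y\subset S^3\setminus A.$$
Since $S^3\setminus A$ retracts onto $E$, both maps $\pi_1B\to\pi_1E\to\pi_1Y$ are injective. In particular $B$ is incompressible in $Y$.

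The hyperbolic manifold $E$ is atoroidal. By applying (T2) to the rest of $Y$, extend $\{B\}$ to a family as in (T2) that has $E$ as a piece. Discard tori until the family is minimal, and let $R$ be the piece containing $E$. If $B$ was kept, then $R=E$. Otherwise $B$ is an incompressible torus in the interior of $R$.

In that case $R$ is not Seifert fibered. If it were, then, as $\partial R\neq\emptyset$, the fiber would generate a normal cyclic subgroup of $\pi_1R$ whose quotient is a free product of cyclic groups. The group $\pi_1E$ has no nontrivial normal cyclic subgroup, so it would embed in this quotient. This is impossible, since $\pi_1E$ contains $\mathbb Z^2$.

So $R$ is atoroidal, and $B$ is parallel to a component of $\partial R$. Hence $R$ is $E$ with a collar attached, and $R\cong E$.

If all the data of Step 1 has cost at most $s$, Lemma 6.1 now gives $4^{k-1}\le e^{Cs^2}$. ∎

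## 7. Shape of Data and the Size of Neural Networks

Let $S_{p,q}(\gamma)$ be the largest cost of data of type $(p,q)$ and margin $\gamma$.

**Theorem 7.1.** *Let $n\ge3$ and $0\le p\le q\le n-1$. As $\gamma\to0$:*

1. *If $p+q\le n-2$, then $S_{p,q}(\gamma)=\Theta(1)$.*
2. *If $p+q=n-1$, or if $n\ge4$ and $(p,q)=(1,n-1)$, then $S_{p,q}(\gamma)=\Theta(\log(1/\gamma))$.*
3. *In all other cases, $S_{p,q}(\gamma)=\Theta(\gamma^{-n/2})$.*

*Proof.* Part (1) is Proposition 5.1.

The upper bound in (2) is Proposition 5.2 when $p=0$ or $(p,q)=(1,n-1)$. Otherwise it follows from Proposition 5.3(2) and Theorem 5.5.

The lower bound in (2) is the usual Betti number argument. In each of $k\ge c\gamma^{-n}$ disjoint small cubes, place a $p$-sphere and an $(n-1-p)$-sphere with linking number one, keeping margin $\gamma$. The $p$-spheres form $A$ and the others form $B$. If $F\in\mathcal F_s$ separates a copy in $Q$, linking numbers show that the $p$-spheres are independent in $\widetilde H_p(X_F)$. Hence $k\le e^{Cs}$.

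For the upper bound in (3) we use [26, Theorem 2]. It says that every continuous function on $[0,1]^n$, with modulus of continuity $\omega$, is uniformly approximated within $C\omega(Cs^{-2/n})$ by a network of size at most $s$. Apply it to $\operatorname{dist}(\cdot,B)-\operatorname{dist}(\cdot,A)$. This function is $2$-Lipschitz, at least $\gamma$ on $A$, and at most $-\gamma$ on $B$. So size $C\gamma^{-n/2}$ suffices.

For the lower bound in (3), we first find data of type $(p,q)$ and cost at least $c\sqrt k$ in a tube of length $k$. If $n=3$, then $p\ge1$ and $q=2$, and Proposition 6.3 applies. If $n\ge4$, then $p\ge2$ and $p+q\ge n$. Put $q'=\min(q,n-2)$ and $p'=n-q'$. Then $2\le p'\le p$ and $p'\le q'\le q$, so Proposition 6.2 applies to $(p',q')$.

It remains to fold the tube into a cube. Rescale it to a row of $m=O(k)$ unit cubes. Choose a path that passes through facets and visits once each unit cube of a cube of side $\lceil m^{1/n}\rceil$. Send the $j$-th cube of the row to a thin straight or L-shaped pipe in the $j$-th cube of the path, running from the middle of the entry facet to the middle of the exit facet. Finitely many PL models of pipes suffice. So the resulting embedding $\psi$ satisfies
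$$|\psi(x)-\psi(y)|\ge c\min(|x-y|,1).$$
It extends to $\mathbb R^n$ by (P3). After scaling we have a copy of margin $ck^{-1/n}$, and copies have equal cost. Taking $k$ to be a small constant times $\gamma^{-n}$ completes the proof. ∎

Nothing is lost by assuming $q\le n-1$. A compact polyhedron in $\mathbb R^n$ collapses to a subpolyhedron of dimension at most $n-1$, and by (P2) this does not change the cost.

Theorem 7.1 also holds if arbitrary homeomorphisms are allowed in Definition 4.1. The upper bounds persist. Lemma 6.1 and the homological lower bounds never use that the copy is PL. In dimension three, Moise's theorem approximates any homeomorphism by a PL one, and separation is an open condition.

We close with an example. Let $K\subset\mathbb R^3$ be a knot and let $K'$ be a parallel copy, so that $K\cup K'$ bounds an embedded annulus. The *tunnel number* $t(K)$ is the least number of arcs that must be attached to $K$ so that the exterior of the resulting graph in $S^3$ is a handlebody. We claim that
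$$t(K)\le g(K,K')\le t(K)+1.$$

For the upper bound, move the arcs off $K'$ and take a thin neighborhood of the graph. Its boundary is a Heegaard surface of $S^3$ of genus $t(K)+1$, which is standard by Waldhausen's theorem [23].

For the lower bound, suppose that the data fits $V_g$, and make $\partial V_g$ transverse to the annulus. The circles of intersection separate $K$ from $K'$ in the annulus, so one of them is isotopic to $K$. A knot that lies on a Heegaard surface of genus $g$ has tunnel number at most $g$ [15].

Theorem 5.5 now gives
$$\nu_L(K,K')+1=\Theta\big((t(K)+1)^{1/(3L)}\big)$$
for every knot. We make three observations.

1. The connected sum of $r$ trefoils has tunnel number $r$. With one hidden layer, separating it from a parallel copy takes $\Theta(r^{1/3})$ neurons in the best position. Yet both classes are circles, and their linking number can be chosen to be zero.
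2. An unknot and a parallel copy can have any linking number. Their genus is at most one, so a single fixed network separates a copy of each such link.
3. The knots of Proposition 6.3 are two-bridge, so they have tunnel number one. Separating them from a parallel curve has bounded cost. Separating them from the surrounding torus, which is a union of such curves, can cost as much as any data of the same margin, up to a constant factor.
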